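\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\V}[1]{V\langle #1\rangle}
\newcommand{\Es}{E_{\mathrm s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\PNPlog}{\mathrm{P}^{\mathrm{NP}[\log]}}

\title{\bf On the Convexity of Independent Set Games on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an independent set game, the players are edges, and a coalition earns the maximum weight of an independent set among the vertices that lie only in its own edges.
Xiao, Wang and Fang characterized the convex instances on unweighted graphs in terms of pendant edges.
We extend their theorem to all hypergraphs with positive vertex weights.
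The role of pendant edges is taken by simplicial edges: the game is convex if and only if the simplicial edges have the same transversal number as the whole hypergraph and satisfy a local intersection condition.
We use this to determine the complexity of recognizing convexity.
For unweighted hypergraphs, the problem is polynomial for rank at most three and for Helly hypergraphs, NP-complete for every fixed rank at least four, and $\PNPlog$-complete in general.
With weights written in binary, it is $\PNP$-complete, already for rank three.
\end{abstract}

\section{Introduction}

A cooperative game records how much each group of players can earn on its own.
Its core consists of those divisions of the total profit that give every group at least this amount.
The core may be empty, so it is useful to have conditions that guarantee a stable division.
Convexity, introduced by Shapley \cite{Shap71}, is such a condition.
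In a convex game the core contains every marginal vector, and hence also the Shapley value.

For a game arising from an optimization problem, one would like to read convexity off the underlying structure.
Van den Nouweland and Borm \cite{NB91} did this for communication games, Okamoto \cite{Okam03} for the analogous property of vertex cover and coloring cost games, and Koh and Sanit\`a \cite{KS20} for that of spanning tree games.
Kumabe and Maehara gave polynomial time convexity tests for $b$-matching games on graphs \cite{KM20a} and for hypergraph matching games \cite{KM20b}.
Most recently, Xiao, Zhang and Fang \cite{XZF26} characterized convex flow games with one arc per player.

Independent set games on graphs were defined by Deng, Ibaraki and Nagamochi \cite{DIN99}.
Their total balancedness was studied in \cite{DINZ00,ELN12,DLN13} and their population monotonicity in \cite{LXF21,WXDX22}.
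Xiao, Wang and Fang \cite{XWF21} proved that the game on an unweighted graph is convex exactly when each non-pendant edge meets a pendant edge.
In their interpretation, vertices are projects and edges are participants.
A project needs all participants who are suited to it, and each participant is suited to two projects but cannot join both.

We let participants be suited to any number of projects, still without being able to join all of them, and we let projects have different profits.
This gives the same game on a vertex-weighted hypergraph, where, as usual, a set is independent if it contains no edge.
Pendant edges no longer govern convexity in this setting, and there are convex instances without any vertex of degree one.
The relevant objects are the \emph{simplicial} edges, those whose incident edges pairwise intersect.
Our main result, Theorem~\ref{thm:main}, characterizes convexity in these terms for every hypergraph and all positive weights.
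The theorem of \cite{XWF21} is its special case for unweighted graphs.
The characterization leads to the following classification of the problem of recognizing convex instances, in which the last three columns are new.

\begin{center}
\begin{tabular}{l|cccc}
 & graphs & rank $\le 3$ & rank $\le r$, fixed $r\ge4$ & any rank\\ \hline
unweighted & P \cite{XWF21} & P & NP-complete & $\PNPlog$-complete\rule{0pt}{2.8ex}\\
weights in binary & P \cite{KM20b} & $\PNP$-complete & $\PNP$-complete & $\PNP$-complete
\end{tabular}
\end{center}

Apart from \cite{XWF21}, the closest earlier work is that of Kumabe and Maehara.
By passing to the dual hypergraph, their result \cite{KM20b} covers the model in which every participant joins at most \emph{one} project.
That model agrees with ours on graphs, but not once edges have three or more vertices.
Our game is instead a $b$-matching game on the dual hypergraph, in which player $e$ has capacity $|e|-1$.
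Our hardness results therefore also show that, unless $\mathrm P=\mathrm{NP}$, the algorithms of \cite{KM20a,KM20b} have no common polynomial time extension to weighted hypergraph $b$-matching games, even with capacities at most two.

Section~\ref{sec:pre} fixes the terminology.
Section~\ref{sec:cvx} proves the characterization and specializes it to weighted graphs and to unweighted hypergraphs that are Helly or have rank at most three.
Section~\ref{sec:cpx} treats the recognition problem, and Section~\ref{sec:end} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Hypergraphs}

A \emph{hypergraph} $H=(V,E)$ consists of a finite vertex set $V$ and a non-empty finite family $E$ of non-empty subsets of $V$, called edges.
Every vertex is assumed to lie in an edge.
The \emph{rank} of $H$ is the largest size of an edge, and $H$ is \emph{$r$-uniform} if all edges have size $r$.
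Graphs are simple.
We write $\delta(v)$ for the set of edges containing $v$, and put $d(v)=|\delta(v)|$.
For $F\subseteq E$, let
\[
\V F=\{v\in V:\delta(v)\subseteq F\}.
\]
In a graph, vertices of degree one and the edges containing them are called \emph{pendant}.

Two edges are \emph{incident} if they share a vertex.
The set of edges incident to $e$, including $e$ itself, is denoted by $N[e]$.
A set of edges is \emph{intersecting} if its members are pairwise incident, and \emph{centered} if its members all contain a common vertex.
The hypergraph is \emph{Helly} if every intersecting set of edges is centered.
An edge $e$ is \emph{simplicial} if $N[e]$ is intersecting, and in this case $N[e]$ is a \emph{simplex}.
These are the usual notions of simplicial vertex and simplex (see, e.g., \cite{PTV96}), applied to the intersection graph of the edges.
We write $\Es$ for the set of simplicial edges and $\mathcal K$ for the set of distinct simplices.

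Vertices carry weights $w:V\to\mathbb R_{>0}$, and $w(U)=\sum_{v\in U}w(v)$.
We call $H$ \emph{unweighted} if $w\equiv1$.
A vertex set is \emph{independent} if it contains no edge, and it is a \emph{transversal} of $F\subseteq E$ if it meets every edge of $F$.
The \emph{transversal number} $\tau(F)$ is the least weight of a transversal of $F$, and a transversal of this weight is called \emph{minimum}.
Since weights are positive, a minimum transversal of $F$ lies in the union of the edges of $F$.

\subsection{Cooperative games}

A \emph{cooperative game} on a player set $E$ is given by a function $\gamma:2^E\to\mathbb R$ with $\gamma(\emptyset)=0$.
It is \emph{convex} if $\gamma(S)+\gamma(T)\le\gamma(S\cap T)+\gamma(S\cup T)$ for all $S,T\subseteq E$.
For $F\subseteq E$ and distinct $f,g\in F$, put
\[
D_{fg}\gamma(F)=\gamma(F)-\gamma(F\setminus\{f\})-\gamma(F\setminus\{g\})+\gamma(F\setminus\{f,g\}).
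\]
It is well known that the game is convex if and only if all these numbers are non-negative \cite{Shap71}.

For non-empty $R\subseteq E$, the \emph{unanimity game} $u_R$ has $u_R(F)=1$ if $R\subseteq F$ and $u_R(F)=0$ otherwise.
Thus $D_{fg}u_R(F)$ equals $1$ if $\{f,g\}\subseteq R\subseteq F$, and equals $0$ otherwise.
The \emph{Shapley value} is linear in the game, and in $u_R$ it gives $1/|R|$ to each member of $R$ and $0$ to the other players \cite{Shap53}.
Expanding a game in unanimity games is a standard device; it is used to study convexity in \cite{XZF26}, for example.

\subsection{Complexity}

In computational statements, edges are listed explicitly and weights are positive integers written in binary.
The class $\PNP$ consists of the problems decidable in polynomial time with an NP oracle.
Allowing only logarithmically many queries gives $\PNPlog$, also known as $\Theta_2^p$ or $\mathrm P^{\mathrm{NP}}_{\parallel}$.
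We use three known completeness results, all under polynomial time many-one reductions.
\begin{itemize}
\item Deciding whether a graph is $3$-colorable is NP-complete \cite{GJ79}.
\item Deciding whether a given vertex of a graph lies in some vertex cover of minimum cardinality is $\PNPlog$-complete \cite{HSV05}.
\item Deciding whether a Boolean formula $\varphi(x_1,\dots,x_n)$ is satisfiable and has $x_n=1$ in its lexicographically largest satisfying assignment is $\PNP$-complete \cite{Kren88}.
\end{itemize}

\section{Convexity of independent set games on hypergraphs}\label{sec:cvx}

The \emph{independent set game} on a weighted hypergraph $H=(V,E)$ is $\Gamma_H=(E,\gamma)$, where
\[
\gamma(F)=\max\{w(I): I\subseteq\V F,\ I\text{ is independent}\}.
\]
For unweighted graphs this is the game of \cite{DIN99,XWF21}.

For $F\subseteq E$, let $F^\circ=\{e\in E:N[e]\subseteq F\}$.
These are exactly the edges contained in $\V F$.
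Hence $I\subseteq\V F$ is independent if and only if $\V F\setminus I$ is a transversal of $F^\circ$, and so
\begin{equation}\label{eq:gamma}
\gamma(F)=w(\V F)-\tau(F^\circ).
\end{equation}
We shall see that in a convex game the last term splits into separate contributions of the simplices.
For a simplex $K$, define
\[
V_K=\bigcup_{e\in K^\circ}e\qquad\text{and}\qquad t_K=\tau(K^\circ).
\]

\begin{lemma}\label{lem:simplex}
Every simplex $K$ has the following properties.
\begin{enumerate}
\item[(i)] $K^\circ$ is the set of simplicial edges in $K$. It is non-empty, and $N[e]=K$ for all $e\in K^\circ$.
\item[(ii)] An edge $f$ meets $V_K$ if and only if $f\in K$. In this case $K\subseteq N[f]$.
\item[(iii)] $V_K\subseteq\V K$, and $V_K\cap\V L=\emptyset$ for every simplex $L\ne K$. In particular, $V_K\cap V_L=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=N[e_0]$ with $e_0$ simplicial, so that $e_0\in K^\circ$.
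Since $K$ is intersecting, $K\subseteq N[f]$ for every $f\in K$.
If $e\in K^\circ$, then $e\in N[e]\subseteq K$, so $N[e]=K$ and $e$ is simplicial.
Conversely, let $e\in K$ be simplicial.
Then $e_0\in N[e]$, so every member of $N[e]$ is incident to $e_0$, which gives $e\in K^\circ$.
This proves (i).
An edge meets $V_K$ exactly when it belongs to $N[e]=K$ for some $e\in K^\circ$, which proves (ii) and the inclusion in (iii).
Finally, suppose that $v\in e\in K^\circ$ and $v\in\V L$.
Then $e$ is a simplicial edge in $L$, and (i) gives $L=N[e]=K$.
\end{proof}

By Lemma~\ref{lem:simplex}, the sets $K^\circ$ partition $\Es$ into vertex-disjoint parts, so $\tau(\Es)=\sum_{K\in\mathcal K}t_K$.
We compare $\gamma$ with the game
\begin{equation}\label{eq:bar}
\bar\gamma=\sum_{v\in V}w(v)\,u_{\delta(v)}-\sum_{K\in\mathcal K}t_K\,u_K .
\end{equation}
If $K\subseteq F$, then $K^\circ\subseteq F^\circ$.
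As the sets $V_K$ are disjoint, \eqref{eq:gamma} yields
\begin{equation}\label{eq:gap}
\bar\gamma(F)-\gamma(F)=\tau(F^\circ)-\sum_{K\in\mathcal K:\,K\subseteq F}t_K\ \ge\ 0 .
\end{equation}
Moreover, for distinct $f,g\in F$, \eqref{eq:bar} yields
\begin{equation}\label{eq:diff}
D_{fg}\bar\gamma(F)=w(f\cap g\cap\V F)-\sum_{K\in\mathcal K:\,\{f,g\}\subseteq K\subseteq F}t_K .
\end{equation}

The next lemma shows that equality in \eqref{eq:gap} for the grand coalition implies equality for every coalition.

\begin{lemma}\label{lem:split}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\tau(E)=\tau(\Es)$.
\item[(b)] One can choose a minimum transversal $T_K$ of $K^\circ$ for each $K\in\mathcal K$ so that $\bigcup_K T_K$ is a transversal of $E$.
\item[(c)] $\gamma=\bar\gamma$.
\end{enumerate}
If they hold, then every edge is incident to a simplicial edge.
\end{lemma}

\begin{proof}
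Assume (a).
Let $T$ be a minimum transversal of $E$ and put $T_K=T\cap V_K$.
Each $T_K$ is a transversal of $K^\circ$, so
\[
w(T)\ge\sum_K w(T_K)\ge\sum_K t_K=w(T).
\]
Thus every $T_K$ is minimum and $T=\bigcup_K T_K$, which is (b).

Assume (b), and let $F\subseteq E$ and $f\in F^\circ$.
The edge $f$ meets some $T_K\subseteq V_K$.
By Lemma~\ref{lem:simplex}(ii), $f\in K\subseteq N[f]\subseteq F$.
Hence $\bigcup_{K\subseteq F}T_K$ is a transversal of $F^\circ$, and equality holds in \eqref{eq:gap}.
This is (c).
For $F=E$, the same argument puts every edge in a simplex, which is the last assertion of the lemma.

Finally, (c) and \eqref{eq:gap} with $F=E$ give (a).
\end{proof}

To force these statements, the convexity inequalities for non-incident players already suffice.

\begin{lemma}\label{lem:force}
Suppose that $D_{fg}\gamma(F)\ge0$ for all $F\subseteq E$ and all non-incident $f,g\in F$.
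Then $\gamma=\bar\gamma$.
\end{lemma}

\begin{proof}
Otherwise, by \eqref{eq:gap}, there is an inclusion-wise minimal $F$ with $\gamma(F)<\bar\gamma(F)$.
Then $\tau(F^\circ)>0$, so we can pick $e\in F^\circ$.
Note that $e\in N[e]\subseteq F$.

If $F$ were intersecting, then $N[e]=F$, so $F$ would be a simplex with $t_F=\tau(F^\circ)$.
The right side of the identity in \eqref{eq:gap} would then be at most zero, contrary to the choice of $F$.
Hence $F$ contains non-incident edges $f$ and $g$.
They share no vertex and lie in no common simplex, so $D_{fg}\bar\gamma(F)=0$ by \eqref{eq:diff}.
The games $\gamma$ and $\bar\gamma$ agree on all proper subsets of $F$.
Therefore $D_{fg}\gamma(F)=\gamma(F)-\bar\gamma(F)<0$, a contradiction.
\end{proof}

The three lemmas give the characterization.

\begin{theorem}\label{thm:main}
Let $H=(V,E)$ be a hypergraph with positive vertex weights.
Then $\Gamma_H$ is convex if and only if both of the following conditions hold.
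\begin{enumerate}
\item[\textup{(C1)}] $\tau(E)=\tau(\Es)$.
\item[\textup{(C2)}] For any two distinct edges $f,g$ and any non-empty set $\cL$ of simplices, each containing both $f$ and $g$,
\[
w\Big(f\cap g\cap V\Big\langle\bigcup_{K\in\cL}K\Big\rangle\Big)\ \ge\ \sum_{K\in\cL}t_K .
\]
\end{enumerate}
In this case $\gamma$ equals the game \eqref{eq:bar}, and the Shapley value of player $e$ is
\[
\sum_{v\in e}\frac{w(v)}{d(v)}-\sum_{K\in\mathcal K:\,e\in K}\frac{t_K}{|K|}.
\]
\end{theorem}

\begin{proof}
We begin with necessity.
If $\Gamma_H$ is convex, then $\gamma=\bar\gamma$ by Lemma~\ref{lem:force}, and (C1) follows from Lemma~\ref{lem:split}.
Given $f,g,\cL$ as in (C2), let $F=\bigcup_{K\in\cL}K$.
Every member of $\cL$ occurs in the sum in \eqref{eq:diff}, and all terms of that sum are positive.
Hence $D_{fg}\bar\gamma(F)\ge0$ implies the inequality in (C2).

For sufficiency, assume (C1) and (C2).
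Then $\gamma=\bar\gamma$ by Lemma~\ref{lem:split}.
Given $F\subseteq E$ and distinct $f,g\in F$, let $\cL$ consist of the simplices $K$ with $\{f,g\}\subseteq K\subseteq F$.
If $\cL$ is empty, then \eqref{eq:diff} is clearly non-negative.
Otherwise it is non-negative by (C2), because $\V{\bigcup_{K\in\cL}K}\subseteq\V F$.
Thus $\Gamma_H$ is convex.

The formula for the Shapley value follows from \eqref{eq:bar} by linearity.
\end{proof}

For example, let $E$ consist of the four triples on four unweighted vertices.
The only simplex is $E$, we have $\Es=E$ and $t_E=2$, and any two edges share two vertices.
The game is therefore convex, although every vertex has degree three.

Neither condition can be dropped.
The cycle of length four has no simplicial edge, so it satisfies (C2) but not (C1).
Next, take the unweighted hypergraph with edges
\[
e=\{a,a'\},\qquad e'=\{b,b'\},\qquad f=\{a,b,z\},\qquad g=\{a',b',z\}.
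\]
Its simplices are $\{e,f,g\}$ and $\{e',f,g\}$, and the transversal $\{a,b'\}$ shows that (C1) holds.
The inequality in (C2) holds whenever $|\cL|=1$, but it fails for $f$ and $g$ when $\cL$ contains both simplices.
So it is not enough to examine one simplex at a time.

We now recover the theorem of \cite{XWF21}, in a weighted form.
In a weighted graph, let $P_v$ be the set of pendant neighbors of $v$.
Call $v$ \emph{heavy} if it is not pendant and $w(v)>w(P_v)$.
With unit weights, two heavy vertices are adjacent exactly when some non-pendant edge meets no pendant edge.

\begin{corollary}\label{cor:graph}
The independent set game on a graph with positive vertex weights is convex if and only if no two heavy vertices are adjacent.
\end{corollary}

\begin{proof}
Suppose first that a non-pendant edge $uv$ is simplicial.
Every other edge at $u$ is incident to every other edge at $v$.
Hence $d(u)=d(v)=2$, and $K=N[uv]$ is the edge set of a triangle $uvz$.
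Both $u$ and $v$ are heavy, so we must show that the game is not convex.
If $d(z)\ge3$, then $z\notin\V K$, and (C2) fails for $uz$, $vz$ and $\cL=\{K\}$.
If $d(z)=2$, then $t_K$ is the sum of the two smallest weights in the triangle, and (C2) fails for the two edges at a lightest vertex.

In the remaining case, the simplicial edges are exactly the pendant edges.
Components with a single edge affect neither side of the equivalence, so we discard them.
The simplices are then the sets $K=\delta(v)$ with $v$ non-pendant and $P_v\ne\emptyset$.
The minimal transversals of $K^\circ$ are $\{v\}$ and $P_v$.
Thus $t_K\le w(v)$, and $\{v\}$ is minimum exactly when $v$ is not heavy.
Two distinct edges of $\delta(v)$ share $v\in\V K$ and lie in no other common simplex, so (C2) holds.
Statement (b) of Lemma~\ref{lem:split} holds exactly when every non-pendant edge has an end that is not heavy.
\end{proof}

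For unweighted Helly hypergraphs of any rank, the condition of \cite{XWF21} remains valid once ``pendant'' is replaced by ``simplicial''.

\begin{corollary}\label{cor:helly}
Let $H$ be an unweighted Helly hypergraph.
Then $\Gamma_H$ is convex if and only if every edge is incident to a simplicial edge.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:split}.
For sufficiency, choose for each simplex $K$ a vertex $c_K$ common to its edges.
Then $t_K=1$ and $c_K\in V_K\subseteq\V K$, and the vertices $c_K$ are distinct.
The intersection in (C2) contains $c_K$ for every $K\in\cL$, so (C2) holds.
Every edge lies in a simplex, so the sets $T_K=\{c_K\}$ satisfy Lemma~\ref{lem:split}(b).
\end{proof}

In general, an edge lying in several simplices links the choices of their transversals $T_K$.
For unweighted hypergraphs of rank three, (C2) makes these links harmless.

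\begin{lemma}\label{lem:rank3}
Let $H$ be an unweighted hypergraph of rank at most three that satisfies \textup{(C2)}.
If two distinct simplices have an edge in common, then at least one of them is centered.
\end{lemma}

\begin{proof}
Suppose that $K\ne L$ have a common edge and that neither is centered.
Put $Z=\V K\cap\V L$.
By Lemma~\ref{lem:simplex}(iii), the sets $V_K$, $V_L$ and $Z$ are pairwise disjoint.

Consider any $h\in K\cap L$.
It meets $V_K$ and $V_L$.
In particular $h\cap\V K$ is non-empty, and by (C2) this set meets every other edge of $K$.
Since $K$ is not centered, $|h\cap\V K|\ge2$.
Likewise $|h\cap\V L|\ge2$.
As $|h|\le3$, the edge $h$ meets $Z$.
Thus every edge of $K\cap L$ consists of one vertex from each of $V_K$, $V_L$ and $Z$.

Fix such an edge $f=\{a,b,z\}$, with $a\in V_K$, $b\in V_L$ and $z\in Z$.
Since $K$ is not centered, some $g\in K$ avoids $a$.
This edge meets $f\cap\V K=\{a,z\}$, so $z\in g$, and hence $g\in L$.
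Now (C2) with $\cL=\{K,L\}$ gives $|f\cap g|\ge2$.
Therefore $g=\{a',b,z\}$ with $a'\in V_K\setminus\{a\}$.
By symmetry, $K\cap L$ also contains an edge $g'=\{a,b',z\}$ with $b'\in V_L\setminus\{b\}$.
But $g\cap g'=\{z\}$, which violates (C2) with $\cL=\{K,L\}$.
\end{proof}

For a simplex $K$, let $K^*$ be the set of its edges that lie in no other simplex.
By Lemma~\ref{lem:simplex}(i), $K^\circ\subseteq K^*\subseteq K$.

\begin{theorem}\label{thm:rank3}
Let $H$ be an unweighted hypergraph of rank at most three.
Then $\Gamma_H$ is convex if and only if every edge is incident to a simplicial edge, $\tau(K^*)=t_K$ for every simplex $K$, and \textup{(C2)} holds.
\end{theorem}

\begin{proof}
Let $\Gamma_H$ be convex.
Theorem~\ref{thm:main} and Lemma~\ref{lem:split} give the first and third conditions, together with sets $T_K$ as in Lemma~\ref{lem:split}(b).
An edge of $K^*$ avoids $V_L$ for all $L\ne K$, so it meets $T_K$.
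Hence $t_K\le\tau(K^*)\le|T_K|=t_K$.

Conversely, assume the three conditions.
If $K$ is centered, let $T_K$ consist of one vertex common to its edges.
Otherwise let $T_K$ be a minimum transversal of $K^*$.
In both cases $T_K$ is a minimum transversal of $K^\circ$ and meets every edge of $K^*$.
An edge that belongs to no $K^*$ lies in at least two simplices.
By Lemma~\ref{lem:rank3} it lies in a centered simplex $K$, and so it meets $T_K$.
Thus Lemma~\ref{lem:split}(b) holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Complexity of recognizing convexity}\label{sec:cpx}

The simplices and the sets $K^\circ$ and $K^*$ can always be found in polynomial time from their definitions.
For unweighted hypergraphs of bounded rank, the remaining local data are also easy to compute.

\begin{lemma}\label{lem:local}
Fix $r$.
For unweighted hypergraphs of rank at most $r$, one can compute all $t_K$ and $\tau(K^*)$, and test \textup{(C2)}, in polynomial time.
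\end{lemma}

\begin{proof}
Any edge of a simplex $K$ is a transversal of $K$.
Hence $t_K\le\tau(K^*)\le r$, and both numbers are found by trying all sets of at most $r$ vertices.
By Lemma~\ref{lem:simplex}(ii) and (iii), an edge lies in at most $r$ simplices.
So (C2) consists of at most $2^r|E|^2$ inequalities.
\end{proof}

Together with Theorem~\ref{thm:rank3} and Corollary~\ref{cor:helly}, this gives the tractable cases.

\begin{corollary}\label{cor:poly}
Convexity of $\Gamma_H$ can be decided in polynomial time for unweighted hypergraphs of rank at most three, and for unweighted Helly hypergraphs.
\end{corollary}

The bound on the rank is best possible unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
For every fixed $r\ge4$, deciding convexity of $\Gamma_H$ for unweighted hypergraphs of rank at most $r$ is \textup{NP}-complete, even when $H$ is $r$-uniform.
\end{theorem}

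\begin{proof}
By Lemma~\ref{lem:local}, we can test (C2) and compute $\tau(\Es)=\sum_K t_K$.
A transversal of $E$ of this size certifies (C1).
Hence the problem is in NP.

For hardness, let $G$ be a graph.
The hypergraph $H$ has vertex set $V(G)\times\{1,2,3\}$ and edges
\begin{align*}
e_x&=\{(x,1),(x,2),(x,3)\} &&\text{for }x\in V(G),\\
f_{xy,i}&=(e_x\cup e_y)\setminus\{(x,i),(y,i)\} &&\text{for }xy\in E(G)\text{ and }i\in\{1,2,3\}.
\end{align*}
Its rank is at most four.
Each edge of $K_x=N[e_x]$ contains at least two of the three vertices of $e_x$.
Hence any two edges of $K_x$ share a vertex of $e_x$, and $e_x$ is simplicial.
The edge $f_{xy,i}$ is not simplicial, because it meets the disjoint edges $e_x$ and $e_y$.
So the simplices are the sets $K_x$, with $K_x^\circ=\{e_x\}$ and $t_{K_x}=1$.
The intersection in (C2) contains a vertex of $e_x$ for each $K_x\in\cL$, and therefore (C2) holds.

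By Theorem~\ref{thm:main} and Lemma~\ref{lem:split}, $\Gamma_H$ is convex if and only if $\{(x,c(x)):x\in V(G)\}$ is a transversal of $E$ for some map $c:V(G)\to\{1,2,3\}$.
This set misses $f_{xy,i}$ exactly when $c(x)=c(y)=i$.
Thus $\Gamma_H$ is convex if and only if $G$ is $3$-colorable.

Finally, enlarge each edge to size $r$ with new vertices of degree one.
This changes no intersection of distinct edges.
It also changes no transversal number, since a new vertex can be replaced by an old vertex of its edge.
Hence (C1) and (C2) are unaffected.
\end{proof}

With weights or with unbounded rank, the numbers $t_K$ are themselves hard to compute.
The following construction exploits this in both cases.

\begin{lemma}\label{lem:gadget}
Let $H_0$ be a weighted hypergraph with edge set $Q\cup\{f\}$, where $Q\ne\emptyset$ and $f\notin Q$.
Suppose that any two distinct edges of $H_0$ intersect in a set of weight at least $\tau(Q)$.
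Form $H$ by adding vertices $y,s,p$ of weight one, replacing $f$ with $f^+=f\cup\{y\}$, and adding the edges $\{y,s\}$ and $\{s,p\}$.
Then $\Gamma_H$ is convex if and only if some minimum transversal of $Q$ meets $f$.
\end{lemma}

\begin{proof}
The edges of $Q$ are simplicial, with simplex $K=Q\cup\{f^+\}$.
The edge $\{s,p\}$ is simplicial, with simplex $L=\{\{y,s\},\{s,p\}\}$.
Each of $f^+$ and $\{y,s\}$ meets two disjoint edges, so neither is simplicial.
Hence $\mathcal K=\{K,L\}$, $K^\circ=Q$ and $t_L=1$.
The two simplices have no common edge, all vertices of $H_0$ lie in $\V K$, and $s\in\V L$.
Thus (C2) holds.

Any minimum transversal $T_K$ of $Q$, together with $T_L=\{s\}$, meets all edges except possibly $f^+$.
Since $f^+$ avoids $V_L$ and $y\notin V_K$, statement (b) of Lemma~\ref{lem:split} holds exactly when $T_K$ can be chosen to meet $f$.
\end{proof}

\begin{theorem}\label{thm:pnp}
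Deciding convexity of $\Gamma_H$ is
\begin{enumerate}
\item[(i)] $\PNPlog$-complete for unweighted hypergraphs;
\item[(ii)] $\PNP$-complete for hypergraphs with positive integer weights written in binary, even when $H$ is a Helly hypergraph of rank three.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Membership.}
Binary search determines $\tau(E)$ and $\theta=\tau(\Es)$ with $O(\log(1+w(V)))$ queries to an NP oracle.
This decides (C1).
Every transversal $T$ of $\Es$ with $w(T)\le\theta$ satisfies $w(T\cap V_K)=t_K$ for all $K$.
Hence (C2) fails if and only if there are such a transversal $T$, and $f,g,\cL$ as in (C2), with
\[
w\Big(f\cap g\cap V\Big\langle\bigcup_{K\in\cL}K\Big\rangle\Big)<\sum_{K\in\cL}w(T\cap V_K).
\]
Once $\theta$ is known, this is one further NP query.
The total number of queries is polynomial in the input size, and logarithmic when $w\equiv1$.

\emph{Hardness in (i).}
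Let $G$ be a graph with $n$ vertices and at least one edge, and let $a\in V(G)$.
For each $uv\in E(G)$, put $2n+1$ copies of $\{u,v\}$ into $Q$, and let $f=\{a\}$.
Then, for each pair of distinct members of $Q\cup\{f\}$, create $n$ new vertices and add them to these two members only.
Let $H_0$ be the hypergraph formed by the resulting edges.

Every vertex cover of $G$ meets all edges of $Q$.
Hence $\tau(Q)\le n$, and Lemma~\ref{lem:gadget} applies.
Let $T$ be a minimum transversal of $Q$.
Its new vertices meet at most $2n$ edges in total, so for every $uv\in E(G)$ it contains $u$ or $v$.
It follows that the minimum transversals of $Q$ are exactly the minimum vertex covers of $G$.
The game of Lemma~\ref{lem:gadget} is therefore convex if and only if $a$ lies in a minimum vertex cover of $G$.
The construction has polynomial size, so (i) follows from \cite{HSV05}.

\emph{Hardness in (ii).}
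Let $\varphi(x_1,\dots,x_n)$ be an instance of the problem of \cite{Kren88}.
Replacing $\varphi$ by $\varphi\vee(\bar x_1\wedge\dots\wedge\bar x_n)$ preserves the answer, so we may assume that $\varphi$ is satisfiable.
Using auxiliary variables, construct in polynomial time a formula $\psi$ in conjunctive normal form whose satisfying assignments, restricted to $x_1,\dots,x_n$, are exactly those of $\varphi$.

We add weights to the classical reduction from satisfiability to vertex cover \cite{GJ79}.
The graph $G$ has an edge $x\bar x$ for each variable $x$ of $\psi$, and a clique on the literal occurrences of each clause.
Each occurrence of a literal $\ell$ is also joined to the vertex $\bar\ell$ of the corresponding variable edge.
Let $m$ be the number of variables plus the number of clauses of $\psi$.
Independent sets of $G$ have size at most $m$.
Those of size $m$ are precisely the sets consisting of the true literals of a satisfying assignment and one true occurrence from each clause.
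Give every vertex weight $2^n$, and give $x_i$ an extra weight $2^{n-i}$ for $1\le i\le n$.
The extra weights sum to less than $2^n$.
Hence every independent set of maximum weight has size $m$ and encodes the lexicographically largest satisfying assignment of $\varphi$.
Taking complements, this assignment has $x_n=1$ if and only if $a=\bar x_n$ lies in a vertex cover of minimum weight.

Now add a vertex $z$ of weight $w(V(G))+1$, and let
\[
Q=\{\{u,v,z\}:uv\in E(G)\},\qquad f=\{a,z\}.
\]
The minimum transversals of $Q$ are the minimum weight vertex covers of $G$.
All these edges contain $z$, and $w(z)>\tau(Q)$.
By Lemma~\ref{lem:gadget}, the resulting game is convex if and only if $\varphi$ is a yes-instance.
The hypergraph has rank three.
Each intersecting set of its edges is contained in $\delta(z)$, $\delta(y)$ or $\delta(s)$, so it is Helly.
\end{proof}

\section{Concluding remarks}\label{sec:end}

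We have characterized convex independent set games on all hypergraphs with positive vertex weights.
The characterization has a local part, (C2), and a global part, (C1).
For weighted graphs, and for unweighted hypergraphs that are Helly or have rank at most three, the global part can be replaced by local conditions.
From rank four on, Theorem~\ref{thm:np} shows that convexity of unweighted instances cannot be characterized by excluding obstructions that are verifiable in polynomial time, unless $\mathrm{NP}=\mathrm{coNP}$.

Two questions remain open here.
The first is to describe the convex instances when participant $e$ may join at most $b_e$ projects, between the case $b_e=1$ of \cite{KM20b} and the case $b_e=|e|-1$ treated above.
In particular, we do not know the complexity for unit weights and $b_e\le2$.
The second is whether the characterization of population monotonicity in \cite{WXDX22} also extends to hypergraphs through simplicial edges.

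\end{document}
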